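# Convergence of Caputo fractional-order BP learning with unbounded weights: logistic networks with a fixed lower terminal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wen, Gou, Ye and Chen (2017) proved convergence of a Caputo fractional-order backpropagation (BP) algorithm, assuming that the weights stay bounded and, for strong convergence, that the stationary set is finite. We study this algorithm without either assumption, for logistic networks of any depth whose weights are kept at or above a fixed lower terminal. For every training set and every order $0<\alpha<1$, the learning rate $\eta/\log^{1-\alpha}(k+2)$ with small $\eta$ makes the error monotone. The error and the fractional gradient converge at polynomial rates along the whole sequence, and the weights either converge with finite length or tend to infinity in norm. An example shows that the logarithmic factor is the best possible for monotonicity among nonincreasing schedules. For nonnegative inputs a small constant learning rate suffices. We also prove that an $l_2$ penalty keeps the weights bounded.

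*Keywords:* Fractional calculus; Backpropagation; Caputo derivative; Unbounded weights; Monotonicity; Convergence

## 1. Introduction

Fractional derivatives give gradient-based learning an additional parameter, the order of differentiation. Following the fractional steepest descent method of Pu et al. (2015), Wang et al. (2017) introduced a BP algorithm in which each partial derivative of the error is multiplied by $(w_l-c)^{1-\alpha}/\Gamma(2-\alpha)$. Here $\alpha$ is the order and $c$ is the lower terminal of the Caputo derivative. For one hidden layer and one output, they proved that the error is monotone and that the fractional gradient tends to zero (weak convergence), provided that the weights remain bounded. Their admissible learning rate depends on the unknown bound. To obtain convergence of the weights (strong convergence), they also assumed a finite stationary set. They left a proof of boundedness as an open problem, noting that an $l_2$ penalty stabilizes the weights in experiments.

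Later work includes deep networks with regularization (Bao, Pu, & Zhang, 2018), modified Caputo algorithms (Harjule, Sharma, & Kumar, 2025), and rates for fractional gradient methods on globally smooth objectives (Aggarwal, 2023). The error of a multilayer network is in general not globally smooth.

For bounded sequences, finiteness of the stationary set can often be replaced by the Kurdyka–Łojasiewicz inequality (Absil, Mahony, & Andrews, 2005; Attouch, Bolte, & Svaiter, 2013; Ibragimov & Jentzen, 2026). Chen, Fan, and So (2026) extended this approach to Bregman methods, whose scaling degenerates at the boundary as the Caputo factor does.

Less is known about unbounded sequences. Kranz, Gallon, Dereich, and Jentzen (2025) showed that the gradient flow of a definable network either converges, or escapes to infinity while the error tends to a generalized critical value. For ordinary gradient descent on $K$ layers, Mu and Klabjan (2026) bounded the smallest squared gradient norm in $T$ steps by $O(T^{-1/K})$. Their learning rate decreases like the weight norm to the power $-(2K-2)$. These results allow more activations than ours, but they do not cover the Caputo factor, which vanishes at the terminal and is unbounded at infinity.

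We consider logistic networks of any depth with a fixed lower terminal. The contributions are as follows.

1. **Monotonicity and weak convergence hold without an upper bound on the weights.** A learning rate $\eta/\log^{1-\alpha}(k+2)$ with small $\eta$ suffices for any data, and a small constant rate suffices for nonnegative inputs. The exponent $1-\alpha$ does not depend on the depth.
2. **The whole sequence obeys polynomial rates.** This holds for the error and for the fractional gradient, even when the weights diverge. For nonnegative inputs the error converges like $O(k^{-\delta})$ for every $\delta<1$, and no exponent above $1$ is possible in general.
3. **The logarithmic learning rate is sharp.** At every depth there is an example in which monotonicity fails for nonincreasing schedules that are asymptotically larger by a sufficient factor. This includes arbitrarily small constant rates.
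4. **Strong convergence needs no condition on the stationary set.** One bounded subsequence is enough. With an $l_2$ penalty and a small constant rate, the weights are always bounded and convergent.

To our knowledge, the first three results are new. The fourth adapts the standard Łojasiewicz argument, using a change of variables of the kind employed by Chen et al. (2026).

Several other ideas have precedents. Gamarnik, Kızıldağ, and Zadik (2021) exploit the absence of cancellation in networks with nonnegative output weights. Lemma A.3 is a nonlinear relative of the boundedness theorems of Block and Levin (1970) and Meshulam (1996). Lemma A.5 is an approximate analogue of layer balancing in homogeneous networks (Du, Hu, & Lee, 2018). Lemma A.7 uses curve selection at infinity, as do Kurdyka, Orro, and Simon (2000) and Ji and Telgarsky (2020).

Section 2 recalls the Caputo derivative, and Section 3 describes the algorithm. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. The proofs are in the Appendix.

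## 2. Fractional-order derivative

Throughout, $0<\alpha<1$ and $\beta=1-\alpha$.

**Definition 2.1** (*Caputo derivative*). For a continuously differentiable function $f$ and $t\ge c$,
$$
{}_cD_t^\alpha f(t)=\frac1{\Gamma(1-\alpha)}\int_c^t(t-\tau)^{-\alpha}f'(\tau)\,d\tau. \tag{1}
$$

For an affine function this gives
$$
{}_cD_t^\alpha(at+b)=\frac{a\,(t-c)^\beta}{\Gamma(2-\alpha)}. \tag{2}
$$

## 3. Algorithm description

### 3.1. The network and the ordinary BP gradient

Consider a network with $K\ge2$ layers of weights and widths $n_0=p,n_1,\dots,n_K$. The samples are $(\mathbf x^j,\mathbf O^j)\in\mathbb R^p\times\mathbb R^{n_K}$, $j=1,\dots,J$. With activation $g$, put $\mathbf s^{0,j}=\mathbf x^j$ and
$$
\theta_a^{r,j}=\sum_i w^r_{ai}s_i^{r-1,j},\qquad s_a^{r,j}=g(\theta_a^{r,j}),\qquad r=1,\dots,K. \tag{3}
$$
All weights are collected in $\mathbf w=(w_1,\dots,w_N)$. Those in layers $r\ge2$ are called *upper weights*. The error is
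$$
E(\mathbf w)=\frac12\sum_{j=1}^J\|\mathbf s^{K,j}-\mathbf O^j\|^2. \tag{4}
$$
Its gradient is computed from $\sigma_a^{K,j}=(s_a^{K,j}-O_a^j)g'(\theta_a^{K,j})$ and
$$
\sigma_i^{r,j}=g'(\theta_i^{r,j})\sum_a w_{ai}^{r+1}\sigma_a^{r+1,j},\qquad
\frac{\partial E}{\partial w^r_{ai}}=\sum_j\sigma_a^{r,j}s_i^{r-1,j}. \tag{5}
$$
Wang et al. (2017) treat the case $K=2$, $n_2=1$.

### 3.2. Fractional-order BP algorithm

Fix $c\in\mathbb R$, let $\Omega=[c,\infty)^N$, and write $z_l=w_l-c$. Wang et al. apply (2) to the affine input of a neuron and the ordinary chain rule to the rest of the network. We take the resulting expression as the definition of the fractional gradient $D^\alpha E$:
$$
D_l^\alpha E(\mathbf w)=\frac{z_l^\beta}{\Gamma(2-\alpha)}\,\partial_lE(\mathbf w). \tag{6}
$$
Its zeros are the *$\alpha$-order stationary points*. Given $\mathbf w^0\in\Omega$ and learning rates $\eta_k>0$, the iteration is
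$$
w_l^{k+1}=\max\{c,\;w_l^k-\eta_kD_l^\alpha E(\mathbf w^k)\}. \tag{7}
$$

In Wang et al., $c$ is the smallest value of any weight over all iterations. Their sequences therefore satisfy (7) without truncation. The maximum only defines the iteration in the remaining case, where a step would leave the domain of (6). As in their scheme, a weight equal to $c$ stays there, so truncation occurs at most $N$ times.

## 4. Main results

Define
$$
\begin{gathered}
n=\max_{r\ge1}n_r,\quad m=n(1+2|c|),\quad X=\max_j\|\mathbf x^j\|,\quad Y=\max_{a,j}|O^j_a|,\\
L=Jn(2+Y)(2m+2)^{2K-2}.
\end{gathered}\tag{8}
$$
Let $M_k$ be the largest value of $w_l^k-c$ in the first layer. We say that the inputs are *nonnegative* if all components of all $\mathbf x^j$ are nonnegative. The assumptions are the following.

**(B1)** The activation is $g(t)=1/(1+e^{-t})$.

**(B2)** The learning rates are bounded, and $k^\varepsilon\eta_k\to\infty$ for every $\varepsilon>0$.

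**(B3)** One of the following conditions holds for all $k$:

- (a) $\eta_k\le\gamma_1/\log^{1-\alpha}(k+2)$;
- (b) $\eta_k\le\Gamma(2-\alpha)/\big(L(4+X^2M_k^{1-\alpha})\big)$;
- (c) the inputs are nonnegative and $\eta_k\le\gamma_2$;
- (d) for some fixed $\mu>0$,
$$
E(\mathbf w^{k+1})\le E(\mathbf w^k)+\mu\,\nabla E(\mathbf w^k)\cdot(\mathbf w^{k+1}-\mathbf w^k). \tag{9}
$$

**Theorem 4.1.** *Fix the network, the samples, $\alpha$, $c$ and $\mathbf w^0\in\Omega$. There are constants $\gamma_1,\gamma_2,\delta>0$, with $\gamma_2$ and $\delta$ independent of $\mathbf w^0$, such that under (B1)–(B3) the sequence (7) has the following properties.*

*(i) $E(\mathbf w^{k+1})\le E(\mathbf w^k)$ for all $k$.*

*(ii) There is $E^*\ge0$ with $E(\mathbf w^k)-E^*=O(k^{-\delta})$.*

*(iii) $\|D^\alpha E(\mathbf w^k)\|=O(k^{-\alpha\delta/2})$.*

*(iv) Either $\|\mathbf w^k\|\to\infty$, or $\sum_k\|\mathbf w^{k+1}-\mathbf w^k\|<\infty$ and $\mathbf w^k$ converges to an $\alpha$-order stationary point $\mathbf w^*$. In the second case, $\partial_lE(\mathbf w^*)=0$ for every weight $w_l$ that never equals $c$.*

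*(v) The weights of the second layer are $O(k^{(1-\delta)/(1+\alpha)})$, and all other weights are $O(\log k)$.*

*If the inputs are nonnegative, all weights are $O(\log k)$ and $\delta$ may be any number in $(0,1)$. If equality holds in (B3)(b), then (B2) holds automatically.*

Thus (b) is an explicit rule that needs no prior knowledge of the trajectory.

Condition (d) covers the logistic setting of Theorem 4.1 of Wang et al. Suppose that the weights are bounded and that $\eta_k=\eta<\gamma$, with $\gamma$ as in their Eq. (28). Their estimates bound the Taylor remainder of $E$ by $\|\mathbf w^{k+1}-\mathbf w^k\|^2$ times the denominator of $\gamma$. By (11) below, this gives (9) with $\mu=1-\eta/\gamma$. All four of their conclusions follow without finiteness of the stationary set.

The next theorem shows that (a) is optimal up to the constant.

**Theorem 4.2.** *For every $K\ge2$ and $0<\alpha<1$ there are a logistic network with two samples, a terminal $c$, a constant $\gamma_3$, and a nonempty open set $U$ of first-layer weights with the following property. Let $\eta_k\le1$ be nonincreasing with*
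$$
\liminf_{k\to\infty}\eta_k\log^{1-\alpha}k>\gamma_3,
$$
*and let the upper weights start at $c$. Then, for almost every initial first layer in $U$, we have $E(\mathbf w^{k+1})>E(\mathbf w^k)$ for some $k$. No truncation occurs on these trajectories.*

Finally, we answer the question about boundedness under a penalty.

**Corollary 4.3.** *Assume (B1), let $\lambda>0$, and replace $E$ in (6)–(7) by $E_\lambda=E+\frac\lambda2\|\mathbf w\|^2$. For any bounded learning rates the weights are bounded. For every sufficiently small constant learning rate, $E_\lambda(\mathbf w^k)$ is nonincreasing and $\mathbf w^k$ converges with finite length to an $\alpha$-order stationary point of $E_\lambda$.*

## 5. Examples

In both examples $n_1=\dots=n_K=1$, $c=1$, and the upper weights start at $1$, where they remain. The output is $\chi(\mathbf v\cdot\mathbf x)$, where $\mathbf v$ is the first layer and $\chi$ is the $K$-fold composition of $g$. We write $A\asymp B$ when $A/B$ lies between two positive constants.

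### 5.1. Divergent weights and the rate of the error

Take one sample with $x=O=1$, a constant rate $\eta\le\gamma_2$, and $v^0>1$. Then $z_k=v^k-1$ satisfies $z_{k+1}-z_k\asymp z_k^\beta e^{-z_k}$, so $e^{z_{k+1}}-e^{z_k}\asymp z_k^\beta$. Hence $z_k\ge\log k-O(1)$, and Theorem 4.1(v) gives $z_k\asymp\log k$. Summing, we get $e^{z_k}\asymp k\log^\beta k$, and therefore
$$
E(\mathbf w^k)-E^*\asymp e^{-z_k}\asymp\frac1{k\log^\beta k}.
$$
So the weights can diverge, logarithmic growth is attained, and (ii) can fail for every $\delta>1$.

### 5.2. Loss of monotonicity

Take $\mathbf x^1=(1,-1)$, $O^1=\chi(0)$, $\mathbf x^2=(1,1)$ and $O^2=1$. Put $z_i=v_i-1$, $d=z_1-z_2$ and $y=z_1+z_2$. Up to an additive constant, the error is $\phi(d)+\psi(y)$, where
$$
\phi(d)=\tfrac12(\chi(d)-\chi(0))^2,\qquad
\psi(y)=\tfrac12(1-\chi(y+2))^2-\tfrac12(1-\chi(\infty))^2. \tag{10}
$$
The second sample drives the weights along the valley $d=0$, while the growing Caputo factor enlarges the steps across it. This is the example in Theorem 4.2.

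Oscillations across the valley can slow the growth of $y$, much as in the self-stabilization studied by Damian, Nichani, and Lee (2023). The proof must therefore show that this cannot preserve monotonicity.

## 6. Conclusions

For logistic networks with a fixed lower terminal, Caputo fractional-order BP needs no upper bound on the weights to be monotone and weakly convergent. The critical learning rate for monotonicity has order $\log^{-(1-\alpha)}k$ at every depth, and a constant rate suffices for nonnegative inputs. Under these learning rates, strong convergence fails only if the weights escape to infinity.

We have not treated terminals that change during training, or activations such as $\tanh$ that change sign. Nor do we prove that the individual network outputs converge when the weights diverge.

## Appendix

Put $h_k=\eta_k/\Gamma(2-\alpha)$, $\Delta\mathbf w^k=\mathbf w^{k+1}-\mathbf w^k$, and
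$$
G(\mathbf w)^2=\sum_lz_l^\beta(\partial_lE(\mathbf w))^2,\quad G_k=G(\mathbf w^k),\quad
P_{k,l}=-\partial_lE(\mathbf w^k)\Delta w_l^k,\quad P_k=\sum_lP_{k,l}.
$$
Truncation shortens a step without reversing it. Hence
$$
P_{k,l}\ge0,\qquad(\Delta w_l^k)^2\le h_k(z_l^k)^\beta P_{k,l},\qquad P_k\le h_kG_k^2. \tag{11}
$$
Inequality (9) says that $E(\mathbf w^k)-E(\mathbf w^{k+1})\ge\mu P_k$. Powers of vectors are taken componentwise, and $C$ denotes constants that may change from line to line.

For an upper weight put $B_l=1+|c|+z_l$, so that $B_l\ge\max\{1,|w_l|,z_l^\beta\}$. For a neuron $a$ in a layer $r\ge2$ and a sample $j$, abbreviate $\theta=\theta_a^{r,j}$, $s=s_a^{r,j}$ and $S=\sum_iB^r_{ai}s_i^{r-1,j}$. Then
$$
0\le S\le\theta+m,\qquad(1-s)S\le m,\qquad(1-s)(S+1)^2\le(m+1)^2. \tag{12}
$$
The first bound holds because $B_l-w_l\le1+2|c|$ and $0<g<1$. The other two follow from it and from $1-s\le e^{-\max\{\theta,0\}}$.

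**Lemma A.1.** *The following bounds hold on $\Omega$.*

*(a) $J|\sigma_a^{r,j}|\le L(1-s_a^{r,j})$. For upper weights, $B_l|\partial_lE|\le L$. The gradient of $E$ with respect to the incoming weights of a first-layer neuron has norm at most $LX$.*

*(b) For $\mathbf d\in\mathbb R^N$ with first-layer rows $\mathbf d_a$, we have $|\mathbf d^T\nabla^2E\,\mathbf d|\le L\rho^2$, where*
$$
\rho=\max\Big\{\max_{l\text{ upper}}\frac{|d_l|}{B_l},\ \max_{a,j}(1-s_a^{1,j})^{1/2}|\mathbf d_a\cdot\mathbf x^j|\Big\}.
$$

**Proof.** We use $g'=g(1-g)$ and $|g''|\le g'$.

(a) Backward induction with (5) and (12) gives
$$
|\sigma_a^{r,j}|\le(1+Y)(nm)^{K-r}(1-s_a^{r,j}).
$$
For a weight in a layer $r\ge2$, another use of (12) gives $B_l|\partial_lE|\le J(1+Y)(nm)^{K-r}m$. Since $n\le m$, all three claims follow.

(b) Let dots denote derivatives in the direction $\mathbf d$. In the first layer,
$$
|\dot s|\le A\rho s,\qquad|\ddot s|\le A^2\rho^2s \tag{13}
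$$
with $A=1$. Suppose that (13) holds in some layer with $A\ge1$. In the next layer,
$$
|\dot\theta|\le(1+A)\rho S\le2A\rho S,\qquad|\ddot\theta|\le(2A+A^2)\rho^2S\le4A^2\rho^2S.
$$
Therefore $|\dot s|\le2A\rho\,s(1-s)S$ and $|\ddot s|\le4A^2\rho^2s(1-s)(S^2+S)$. By (12), this is (13) with $(2m+2)A$ in place of $A$.

At the output, (13) thus holds with $A=(2m+2)^{K-1}$. Since $\ddot E$ is a sum of at most $Jn$ terms $\dot s^2+(s-O)\ddot s$, the claim follows. ∎

**Lemma A.2.** *Inequality (9) holds at step $k$ with $\mu=1/2$ if $h_kL(4+X^2M_k^\beta)\le1$. For nonnegative inputs it also holds if $\eta_k\le\gamma_2$, where $\gamma_2>0$ is independent of $\mathbf w^k\in\Omega$.*

**Proof.** We omit the index $k$. By Taylor's formula and Lemma A.1(b), it suffices to show that $L\rho^2\le P$ along the segment from $\mathbf w$ to $\mathbf w+\Delta\mathbf w$, with $\mathbf d=\Delta\mathbf w$. This segment lies in $\Omega$.

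If $hL\le1/2$, each upper weight moves by at most $1/2$. So $B_l$ keeps at least half of its initial value, and by (11) the upper weights contribute at most $4hP$ to $\rho^2$. Also $|\mathbf d_a\cdot\mathbf x^j|^2\le X^2hM^\beta P$. This proves the first claim.

Now let the inputs be nonnegative. For a first-layer row $\mathbf z_a$ put $\tau=\mathbf z_a\cdot\mathbf x^j\ge0$. Then
$$
1-s_a^{1,j}\le Ce^{-\tau},\qquad\sum_iz_{ai}^\beta(x_i^j)^2\le X^2+X\tau.
$$
With (5) and Lemma A.1(a), these bounds give $G\le C$ on $\Omega$, and hence $P\le Ch$. By (11) and the Cauchy–Schwarz inequality,
$$
|\Delta\tau|^2\le Ch(1+\tau)P\le Ch^2(1+\tau).
$$
For $h$ below a constant independent of $\mathbf w$, we get $|\Delta\tau|\le(1+\tau)/2$. Along the segment, therefore,
$$
(1-s_a^{1,j})|\Delta\tau|^2\le Ce^{-\tau/2}(1+\tau)hP\le ChP.
$$
Thus $\rho^2\le ChP$, which proves the second claim. ∎

To use Lemma A.2 we must control $M_k$. A first-layer neuron responds appreciably to a sample only when its weight vector is near the hyperplane orthogonal to that sample. The next lemma shows that such motion cannot carry it far.

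For a finite set $\mathcal A\subset\mathbb R^p$ and $R\ge0$, let
$$
W_R(\mathbf z)=\operatorname{span}\{\mathbf a\in\mathcal A:|\mathbf a\cdot\mathbf z|\le R\}.
$$

**Lemma A.3.** *There is $\Lambda=\Lambda(\mathcal A,\alpha)$ with the following property. If $R>0$ and $\mathbf z^0,\dots,\mathbf z^T\in[0,\infty)^p$ satisfy $\|\mathbf z^0\|\le R$, $\|\mathbf z^{k+1}-\mathbf z^k\|\le R$ and*
$$
\sum_{k<T}\operatorname{dist}\big((\mathbf z^{k+1})^\alpha-(\mathbf z^k)^\alpha,\ W_R(\mathbf z^k)\big)\le R^\alpha, \tag{14}
$$
*then $\|\mathbf z^k\|\le\Lambda R$ for all $k\le T$.*

**Proof.** The hypotheses are unchanged when $R$ and all points are multiplied by the same positive number. If the lemma fails, we can therefore stop each counterexample at a point of largest norm and rescale. This gives paths in the closed unit ball that end on the unit sphere and have parameters $R_\nu\to0$. Along a subsequence, their point sets converge in the Hausdorff metric to a compact set $Z$.

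Choose $\mathbf z^*\in Z$ orthogonal to as few elements of $\mathcal A$ as possible, and put $W=W_0(\mathbf z^*)$. Take a closed ball $\mathcal B$ about $\mathbf z^*$, of radius $r_0<1/4$, on which $\mathbf a\cdot\mathbf z\ne0$ for every $\mathbf a\in\mathcal A$ with $\mathbf a\cdot\mathbf z^*\ne0$. This choice has two consequences.

- For large $\nu$, we have $W_{R_\nu}(\mathbf z)\subset W$ for all $\mathbf z\in\mathcal B$.
- By minimality, every point of $Z\cap\mathcal B$ is orthogonal to exactly the same elements of $\mathcal A$ as $\mathbf z^*$. Hence $Z\cap\mathcal B\subset W^\perp$.

The $\nu$th path contains a point $\mathbf y_\nu$ with $\mathbf y_\nu\to\mathbf z^*$. Its diameter is at least $1-R_\nu$, so for large $\nu$ it also contains a point outside $\mathcal B$. Follow the path from $\mathbf y_\nu$ towards that point, forward or backward, and let $\mathbf y'_\nu$ be the last point before the first exit from $\mathcal B$. Along a subsequence, $\mathbf y'_\nu\to\mathbf z'\in Z$ with $\|\mathbf z'-\mathbf z^*\|=r_0$.

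By (14), the vector $(\mathbf y_\nu')^\alpha-\mathbf y_\nu^\alpha$ is within $R_\nu^\alpha$ of $W$. Thus $(\mathbf z')^\alpha-(\mathbf z^*)^\alpha\in W$, whereas $\mathbf z'-\mathbf z^*\in W^\perp$. It follows that
$$
\sum_i(z_i'-z_i^*)\big((z_i')^\alpha-(z_i^*)^\alpha\big)=0.
$$
Since $t^\alpha$ is strictly increasing, $\mathbf z'=\mathbf z^*$, a contradiction. ∎

**Lemma A.4.** *Suppose that $h_k\le\bar h$ and (9) hold for $k<T$. Then $M_T\le C_*\log(T+2)$, where $C_*$ depends only on the network, the samples, $\alpha$, $c$, $\mathbf w^0$, $\bar h$ and $\mu$.*

**Proof.** Fix a first-layer neuron. In this proof $\mathbf z^k\in[0,\infty)^p$ denotes its shifted incoming weights, and $\sigma^j$ denotes its quantities $\sigma_a^{1,j}$ at step $k$. Let $\mathcal A$ consist of the inputs and the coordinate unit vectors. Put
$$
\bar z=\max_{k\le T}\|\mathbf z^k\|,\qquad R=C_0\big(\log(T+2)+\bar z^\beta\big).
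$$
For large $C_0$ we have $R\ge\max\{1,\|\mathbf z^0\|,2\log(T+2)\}$. Moreover, every step before truncation has norm at most $\bar hLX\bar z^\beta\le R/2$. It remains to check (14).

Upper weights move by at most $\bar hL$ per step, so they are bounded by $C(T+2)$. By (5), Lemma A.1(a) and $g'(t)\le e^{-|t|}$,
$$
|\sigma^j|\le C(T+2)e^{-|\mathbf z^k\cdot\mathbf x^j|}.
$$
So for each $j$, either $\mathbf x^j\in W_R(\mathbf z^k)$ or $|\sigma^j|\le C/(T+2)$.

Next consider the vector
$$
\mathbf b=(\mathbf z^{k+1})^\alpha-(\mathbf z^k)^\alpha+\alpha h_k\sum_j\sigma^j\mathbf x^j.
$$
If $z_i^k\le R$, the $i$th unit vector lies in $W_R(\mathbf z^k)$. If $z_i^k>R$, this coordinate is not truncated and $|\Delta z_i^k|\le z_i^k/2$. The linear term in the Taylor expansion of $b_i$ then cancels, and (11) gives
$$
|b_i|\le(z_i^k)^{\alpha-2}(\Delta z_i^k)^2\le h_kP_{k,i}/z_i^k\le\bar hP_{k,i}.
$$

The $k$th term of (14) is therefore at most $\bar hP_k+C/(T+2)$. By (9), the whole sum is at most $\bar hE(\mathbf w^0)/\mu+C$, which is at most $R^\alpha$ for large $C_0$. Lemma A.3 yields $\bar z\le\Lambda C_0(\log(T+2)+\bar z^\beta)$. Since $\beta<1$, the claim follows. ∎

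**Proof of Theorem 4.1(i).** In cases (b) and (c), Lemma A.2 gives (9) with $\mu=1/2$. For case (a), take $C_*$ from Lemma A.4 with $\bar h=1$ and $\mu=1/2$, and set
$$
\gamma_1=\frac{\Gamma(2-\alpha)}{L\big(4(\log2)^{-\beta}+X^2C_*^\beta\big)}.
$$
Then $h_k\le1$. If (9) holds with $\mu=1/2$ for $k<T$, Lemma A.4 gives $h_TL(4+X^2M_T^\beta)\le1$. Lemma A.2 then gives (9) for $k=T$. By induction it holds for all $k$.

Thus (9) holds in all four cases, and (i) follows from $P_k\ge0$. The lower bound in (B2) has not been used. Since $M_k=O(\log k)$, equality in (b) implies (B2). ∎

From now on let $E^*=\lim_kE(\mathbf w^k)$ and $t_k=E(\mathbf w^k)-E^*$. Choose $k_0$ so that no truncation occurs for $k\ge k_0$. Then
$$
t_k-t_{k+1}\ge\mu h_kG_k^2\quad(k\ge k_0),\qquad\sum_kh_kG_k^2<\infty. \tag{15}
$$

The rates require a bound on the second layer. Fix a first-layer neuron with incoming weights $\mathbf v$ and outgoing weights $u_1,\dots,u_{n_2}$. Put $z_a=u_a-c$ and $H=\sum_az_a^{1+\alpha}$.

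**Lemma A.5.** *There are $\varepsilon\in(0,1/4)$ and $C,\widehat H\ge1$ such that, at every point of $\Omega$ with $H\ge\widehat H$,*
$$
\Big|\sum_az_a\partial_{u_a}E\Big|\le C\big(H^{(1-\varepsilon)/2}G+H^{-\varepsilon/2}\big).
$$

**Proof.** Consider the following finite family of affine functions of $(\mathbf y,\boldsymbol\pi)\in\mathbb R^p\times\mathbb R^{n_2}$:
$$
y_i,\qquad\mathbf y\cdot\mathbf x^j,\qquad\pi_a,\qquad\pi_a-1,\qquad\pi_a-\mathbf y\cdot\mathbf x^j.
$$
The range of an affine map is closed, and there are finitely many subfamilies. Hence there is $\varepsilon\in(0,1/4)$ with this property: if all members of a subfamily have absolute value at most $2\varepsilon$ at some point, they have a common zero. Fix one common zero for each subfamily that has one.

Let $u=\max_au_a$. For large $H$ we have $u^{1+\alpha}\asymp H$. Put
$$
\mathbf y=-\frac{\mathbf v}{\log u},\qquad\pi_a=\frac{\log\max\{u_a,1\}}{\log u}\in[0,1],\qquad\tau_j=\mathbf y\cdot\mathbf x^j.
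$$
Let $(\mathbf y',\boldsymbol\pi')$ be the chosen common zero of the functions that have absolute value at most $2\varepsilon$ at $(\mathbf y,\boldsymbol\pi)$. It belongs to a fixed finite set.

The output of the neuron on sample $j$ is $s_j=1/(1+u^{\tau_j})$. With $q_{aj}=\sigma_a^{2,j}u_as_j$, formula (5) gives
$$
\sum_a\pi_a'u_a\partial_{u_a}E-\mathbf y'\cdot\nabla_{\mathbf v}E
=\sum_{a,j}q_{aj}\big[\pi_a'-(1-s_j)\,\mathbf y'\cdot\mathbf x^j\big]. \tag{16}
$$
Write $\zeta=|u_a|s_j$. Lemma A.1(a) and (12) give $|q_{aj}|\le C\zeta e^{-\zeta}\le C\min\{\zeta,1/\zeta\}$. With $\tau_j^+=\max\{\tau_j,0\}$, we also have $\frac12u^{-\tau_j^+}\le s_j\le u^{-\tau_j^+}$. Both factors of each term on the right of (16) are bounded, and one of them is $O(u^{-\varepsilon})$:

- If $|\pi_a-\tau_j^+|>\varepsilon$, then $\zeta\le Cu^{-\varepsilon}$ or $\zeta\ge u^\varepsilon/2$. Hence $q_{aj}=O(u^{-\varepsilon})$.
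- If $|\pi_a-\tau_j^+|\le\varepsilon$ and $\tau_j>\varepsilon$, then $\pi_a'=\mathbf y'\cdot\mathbf x^j$ and $s_j\le u^{-\varepsilon}$. Hence the bracket is $O(u^{-\varepsilon})$.
- If $|\pi_a-\tau_j^+|\le\varepsilon$ and $\tau_j\le\varepsilon$, then $\pi_a'=0$. Either $|\tau_j|\le\varepsilon$ and $\mathbf y'\cdot\mathbf x^j=0$, or $\tau_j<-\varepsilon$ and $1-s_j\le u^{-\varepsilon}$. Again the bracket is $O(u^{-\varepsilon})$.

If $y_i'\ne0$, then $|v_i|>2\varepsilon\log u$, so $v_i-c\ge1$ for large $u$. Thus $|\mathbf y'\cdot\nabla_{\mathbf v}E|\le CG$. Likewise $\pi_a'\ne0$ implies $z_a\ge1$, so $|c\,\pi_a'\partial_{u_a}E|\le CG$. Therefore (16) gives
$$
\Big|\sum_a\pi_a'z_a\partial_{u_a}E\Big|\le C(G+u^{-\varepsilon})\le C(G+H^{-\varepsilon/2}).
$$
Finally, $\pi_a'\ne1$ implies $u_a\le u^{1-\varepsilon}$. For these indices,
$$
z_a|\partial_{u_a}E|\le z_a^{(1+\alpha)/2}G\le CH^{(1-\varepsilon)/2}G.
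$$
Adding $\sum_a(1-\pi_a')z_a\partial_{u_a}E$ to the previous sum proves the lemma. ∎

**Lemma A.6.** *Under (B1)–(B3), the weights of layers $r\ge3$ are $O(\log k)$. For nonnegative inputs, so are those of the second layer. In all cases $\|\mathbf z^k\|^{1+\alpha}=O(k^{1-\delta_0})$ for some $\delta_0\in(0,1)$ independent of $\mathbf w^0$.*

**Proof.** By (12), the inputs to a layer $r\ge3$ are at least $g(-m)$. For nonnegative inputs, those to the second layer are at least $g(-|c|\sqrt pX)$. Call the relevant lower bound $s_0$. For a weight of such a layer, Lemma A.1(a) and (12) give $|\partial_lE|\le Le^{m-s_0z_l}$. Hence $|\Delta z_l|\le Ce^{-s_0z_l/2}$. So $e^{s_0z_l/2}$ increases by at most a constant per step, and $z_l^k=O(\log k)$.

For the second layer in general, let $H_k$ be the value of $H$ at step $k$. We use the inequality $(1+x)^{1+\alpha}\le1+(1+\alpha)x+x^2$ for $x\ge-1$. For $k\ge k_0$ it gives
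$$
H_{k+1}-H_k\le2h_k\Big|\sum_az_a^k\partial_{u_a}E(\mathbf w^k)\Big|+h_k^2G_k^2. \tag{17}
$$
The right side is bounded, by Lemma A.1(a) and (15).

Suppose that $T>k_0$ and $H_T>2\max\{\widehat H,H_{k_0}\}$. Let $k_2\le T$ be the first index after $k_0$ with $H_{k_2}\ge H_T$. Let $k_1\in[k_0,k_2)$ be the last index with $H_{k_1}\le H_T/2$. Then $H_T/2<H_k<H_T$ for $k_1<k<k_2$.

By (15) and the Cauchy–Schwarz inequality, $\sum_{k<T}h_kG_k\le C\sqrt T$. Summing (17) over $k_1\le k<k_2$ and applying Lemma A.5, we obtain
$$
\tfrac12H_T\le C\big(1+H_T^{(1-\varepsilon)/2}\sqrt T+TH_T^{-\varepsilon/2}\big).
$$
Hence $H_T=O(T^{2/(2+\varepsilon)})$. Together with Lemma A.4, this proves the claim with $\delta_0=\varepsilon/(2+\varepsilon)$. ∎

The real exponential field is o-minimal (Wilkie, 1996), and $E$, $G$ and real powers are definable in it. We use two standard facts.

**(O1)** If a definable family of sets $\mathcal S_t$ is nonempty for arbitrarily small $t>0$, there is a $C^1$ curve $\mathbf w(t)\in\mathcal S_t$, $0<t<\bar t$, each of whose coordinates is constant or strictly monotone. This follows from definable choice and the monotonicity theorem (van den Dries, 1998).

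**(O2)** Let $F:\mathbb R^N\to\mathbb R$ be definable and $C^1$, and let $\mathbf y^*\in\mathbb R^N$. There are $r_0>0$ and a continuous concave function $\varphi$ on $[0,r_0)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,r_0)$, such that
$$
\varphi'(F(\mathbf y)-F(\mathbf y^*))\,\|\nabla F(\mathbf y)\|\ge1
$$
whenever $\|\mathbf y-\mathbf y^*\|<r_0$ and $0<F(\mathbf y)-F(\mathbf y^*)<r_0$ (Kurdyka, 1998; Attouch et al., 2013).

**Lemma A.7.** *For every $\varepsilon>0$ there is $\bar t>0$ such that every $\mathbf w\in\Omega$ with $0<E(\mathbf w)-E^*<\bar t$ satisfies*
$$
E(\mathbf w)-E^*\le(1+\|\mathbf z\|)^{(1+\alpha+\varepsilon)/2}\,G(\mathbf w).
$$

**Proof.** Otherwise (O1) gives a curve $\mathbf w(t)\in\Omega$ with $E(\mathbf w(t))=E^*+t$ on which the inequality fails. Its nonconstant coordinates satisfy $z_l(t)>0$. Summing over these coordinates,
$$
1=\sum_l\partial_lE\;z_l'(t)\le t\sum_l\frac{|z_l'(t)|}{z_l^{\beta/2}(1+z_l)^{(1+\alpha+\varepsilon)/2}}.
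$$
Divide by $t$ and integrate. Since the coordinates are monotone,
$$
\int_0^{\bar t}\frac{dt}t\le N\int_0^\infty\frac{dz}{z^{\beta/2}(1+z)^{(1+\alpha+\varepsilon)/2}}<\infty,
$$
a contradiction. ∎

If $t_k=0$ for some $k$, then (9) and (11) show that the sequence is eventually constant. The estimate in (ii) and the finite length in (iv) are then immediate. In proving these two claims we may assume that all $t_k>0$.

**Proof of Theorem 4.1(ii).** Fix $0<\delta<\delta_0$. By (15) and Lemma A.7, for large $k$,
$$
t_k-t_{k+1}\ge\mu h_k(1+\|\mathbf z^k\|)^{-(1+\alpha+\varepsilon)}t_k^2.
$$
Choose $\varepsilon$ small. By Lemma A.6 and (B2), the right side is then at least $k^{\delta-1}t_k^2$ for large $k$. Hence $1/t_{k+1}-1/t_k\ge k^{\delta-1}$, and summation gives $t_k=O(k^{-\delta})$.

For nonnegative inputs all weights are $O(\log k)$, so $\delta_0$ may be any number in $(0,1)$. ∎

**Proof of Theorem 4.1(iii).** By (15), (ii) and (B2), we have $G_k^2\le k^{-\delta+o(1)}$. For a first-layer weight, $z_l^\beta|\partial_lE|\le M_k^{\beta/2}G_k$ with $M_k=O(\log k)$. For an upper weight, put $\vartheta=2\alpha/(1+\alpha)$. Lemma A.1(a) gives
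$$
z_l^\beta|\partial_lE|=\big(z_l^{\beta/2}|\partial_lE|\big)^\vartheta\big(z_l|\partial_lE|\big)^{1-\vartheta}\le L^{1-\vartheta}G_k^\vartheta.
$$
Since $\alpha<\vartheta<1$, both bounds are $O(k^{-\alpha\delta/2})$. ∎

**Proof of Theorem 4.1(iv).** If $\|\mathbf w^k\|\not\to\infty$, there is an accumulation point $\mathbf w^*$, and $E(\mathbf w^*)=E^*$. Put $q=(1+\alpha)/2$, $\mathbf y^k=(\mathbf z^k)^q$, $\mathbf y^*=(\mathbf z^*)^q$, and
$$
F(\mathbf y)=E\big(c+|y_1|^{1/q},\dots,c+|y_N|^{1/q}\big).
$$
This function is definable and $C^1$, and $\|\nabla F(\mathbf y^k)\|=G_k/q$. The inequality $|x^q-1|\le|x-1|$ for $x\ge0$ gives $\|\Delta\mathbf y^k\|\le h_kG_k$.

Whenever $k\ge k_0$, $t_k<r_0$ and $\|\mathbf y^k-\mathbf y^*\|<r_0$, it follows from (O2) and (15) that
$$
\varphi(t_k)-\varphi(t_{k+1})\ge\varphi'(t_k)\mu h_kG_k^2\ge q\mu\|\Delta\mathbf y^k\|. \tag{18}
$$
Choose $k_1\ge k_0$ with $t_{k_1}<r_0$ and $\|\mathbf y^{k_1}-\mathbf y^*\|+\varphi(t_{k_1})/(q\mu)<r_0$. By induction, summing (18), all later iterates stay within $r_0$ of $\mathbf y^*$, and $\sum_k\|\Delta\mathbf y^k\|<\infty$. The map $\mathbf y\mapsto\mathbf w$ is Lipschitz on bounded sets. So $\mathbf w^k$ has finite length and converges to $\mathbf w^*$.

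Now suppose that $z_l^k>0$ for all $k$, so that this weight is never truncated. By (B2), $\sum_kh_k=\infty$. If $\partial_lE(\mathbf w^*)<0$, then $z_l^k$ eventually increases by at least a fixed multiple of $h_k$ per step, which contradicts convergence. If $\partial_lE(\mathbf w^*)>0$, concavity gives
$$
(z_l^{k+1})^\alpha\le(z_l^k)^\alpha-\alpha h_k\partial_lE(\mathbf w^k),
$$
and summation contradicts $z_l^k>0$. Thus $\partial_lE(\mathbf w^*)=0$. Every other weight has $z_l^*=0$, so $D^\alpha E(\mathbf w^*)=0$. ∎

**Proof of Theorem 4.1(v).** This follows from Lemmas A.4 and A.6, since $\delta<\delta_0$. ∎

**Proof of Theorem 4.2.** We use the network of Section 5.2. From (10), $\psi(y)\asymp-\psi'(y)\asymp e^{-y}$ for $y\ge0$. The derivative $\phi'(d)$ has the sign of $d$, and
$$
\phi(d)=\tfrac\kappa2d^2+\nu d^3+O(d^4),\qquad\kappa=\chi'(0)^2>0,\qquad\nu=\tfrac12\chi'(0)\chi''(0).
$$
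Here $\nu\ne0$, because $g''(0)=0$ while $g'>0$ and $g''<0$ on $(0,\infty)$. Set $\gamma_3=2^\beta\Gamma(2-\alpha)/\kappa$.

*Step 1: the exceptional set.* We have $h_k\le2$, $\psi'<0$ and $|\phi'(d)|\le\frac14\min\{|d|,1\}$. Hence $\partial E/\partial z_i\le\frac14\min\{z_i,1\}$, and so $z_i^{k+1}\ge z_i^k/2$. There is no truncation, and each update is an analytic map of $(0,\infty)^2$ into itself.

The Jacobian determinant of this map tends to $1$ along $(2\tau,\tau)$ as $\tau\to\infty$, so it vanishes only on a null set. Preimages of null sets are therefore null. Consequently, for almost every initial point, $d_k\ne0$ for all $k$.

In the rest of this proof write $t_k=\phi(d_k)+\psi(y_k)$. Let $U$ be the set where $z_1,z_2>0$ and $\phi(d)+\psi(y)<\varepsilon^2$, with $\varepsilon$ small. On $U$ we have $d=O(\varepsilon)$ and $y\ge2\log(1/\varepsilon)-C$. Assume that a trajectory starts in $U$ and that $t_k$ is nonincreasing, so that it stays in $U$. It suffices to show that $d_k=0$ for some $k$.

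*Step 2: a Lyapunov inequality.* Put $\ell_k=h_k\big((z_1^k)^\beta+(z_2^k)^\beta\big)\ge h_k$. The iteration reads
$$
d_{k+1}=d_k-\ell_k\big(\phi'(d_k)+\omega_k\psi'(y_k)\big),\qquad
y_{k+1}=y_k-\ell_k\big(\psi'(y_k)+\omega_k\phi'(d_k)\big), \tag{19}
$$
where $\omega_k=\big((z_1^k)^\beta-(z_2^k)^\beta\big)/\big((z_1^k)^\beta+(z_2^k)^\beta\big)$. Moreover,
$$
|\omega_k|\le|d_k|/y_k,\qquad\ell_k=2h_k(y_k/2)^\beta\big(1+O(d_k^2)\big). \tag{20}
$$
Let $\xi_k=1-h_{k+1}/h_k\in[0,1)$ and $V_k=t_k+t_{k+1}+\psi(y_k)\in[t_k,3t_k]$. We claim that, for some $c_1>0$,
$$
V_{k+1}\le(1+\xi_k)V_k-c_1h_kV_k^2. \tag{21}
$$
The implied constants in this step do not depend on $\varepsilon$, $k$ or the schedule. Note that
$$
V_k-V_{k+1}=t_k-t_{k+2}+\psi(y_k)-\psi(y_{k+1}).
$$

**Case 1: $\phi(d_k)\le\psi(y_k)$.** For small $\varepsilon$ we have $|\omega_k\phi'(d_k)|\le Cd_k^2/y_k\le|\psi'(y_k)|/2$. Hence $y_{k+1}\ge y_k+h_k|\psi'(y_k)|/2$. It follows that $\psi(y_k)-\psi(y_{k+1})\ge h_k\psi(y_k)^2/C$. Since $V_k\le6\psi(y_k)$, this gives (21).

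**Case 2: $\phi(d_k)>\psi(y_k)$.** Write $a=d_k\ne0$, $b=d_{k+1}$ and $a'=d_{k+2}$. Then $t_k\asymp a^2$. By monotonicity, $b$ and $a'$ are $O(|a|)$, and $\psi=O(a^2)$ at all three iterates.

From (19), $b-a=-\ell_k(\phi'(a)+O(|a|^3))$. Thus $|b-a|\asymp\ell_k|a|$ and $\ell_k=O(1)$. Also $y_{k+1}-y_k=O(\ell_ka^2)$, so (20) gives
$$
\ell_{k+1}=\ell_k(1-\xi_k)\big(1+O(a^2)\big). \tag{22}
$$
Using (19) again, $a'-b=-\ell_{k+1}(\phi'(b)+O(|a|^3))$, and $\psi$ changes by $O(\ell_ka^4)$ in each of the two steps.

We show that, for a small constant $c_0>0$ and all small $\varepsilon$,
$$
\xi_k\ge c_0|a|\qquad\text{or}\qquad t_k-t_{k+2}\ge c_0\ell_k|a|^3. \tag{23}
$$
Suppose that both fail, and put $\varrho=(c_0+|a|)a^2$. Both one-step decreases of $t$ are nonnegative. So $\phi(b)-\phi(a)$ and $\phi(a')-\phi(b)$ are $O(\ell_k|a|\varrho)$. Dividing the first by $b-a$ gives
$$
\tfrac\kappa2(a+b)+\nu(a^2+ab+b^2)=O(\varrho).
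$$
Hence $a+b=O(a^2)$, and substituting this back yields
$$
a+b=-\frac{2\nu}\kappa a^2+O(\varrho). \tag{24}
$$
In particular, $\ell_k\asymp1$, $b^2=a^2+O(|a|^3)$, and by (22), $|a'-b|\asymp|a|$. The same computation for the second step gives $b+a'=-\frac{2\nu}\kappa a^2+O(\varrho)$. Therefore $a'-a=O(\varrho)$.

On the other hand, adding the two updates and using (22) and (24),
$$
a'-a=-\ell_k\big(\phi'(a)+\phi'(b)+O(\varrho)\big)=-\ell_k\big(4\nu a^2+O(\varrho)\big).
$$
Thus $|\nu|\le C(c_0+|a|)$, with $C$ independent of $c_0\le1$. This is false for small $c_0$ and $\varepsilon$, which proves (23).

Fix this $c_0$ and decrease $\varepsilon$ further. Under the first alternative in (23), $\xi_kV_k\ge c_0|a|^3/C$, while $V_{k+1}-V_k+h_kV_k^2\le Ca^4$. Under the second,
$$
V_k-V_{k+1}\ge\ell_k(c_0|a|^3-Ca^4)\ge h_kV_k^2.
$$
In both cases (21) holds with any $c_1\le1$.

*Step 3: instability.* Let $Q_k=h_kV_k>0$. By (21), $Q_{k+1}\le Q_k-c_1(1-\xi_k)Q_k^2$, and hence
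$$
1/Q_{k+1}-1/Q_k\ge c_1(1-\xi_k).
$$
Since $\sum_{i<k}\xi_i\le\log(h_0/h_k)=o(k)$, we get $Q_k=O(1/k)$ and $t_k=O(k^{-1}\log^\beta k)$. Consequently $d_k\to0$ and $y_k\ge(1-o(1))\log k$.

By (20) and the choice of $\gamma_3$, we have $\liminf_k\kappa\ell_k>2$. Equation (19) gives
$$
d_{k+1}=d_k\big(1-\ell_k(\kappa+o(1))\big),
$$
so $|d_{k+1}|\ge|d_k|$ for large $k$. As $d_k\to0$, this forces $d_k=0$ for large $k$. By Step 1, such initial points form a null set. ∎

**Proof of Corollary 4.3.** By Lemma A.1(a), $|\partial_lE|\le L(1+X)$ on $\Omega$. Let $R_0=\max\{|c|,L(1+X)/\lambda\}$ and $h_k\le\bar h$. A weight $w_l\ge R_0$ does not increase, because $\partial_lE_\lambda\ge0$. A weight below $R_0$ increases by at most $\bar h\lambda(2R_0)^{1+\beta}$. Hence
$$
c\le w_l^k\le\max\{w_l^0,\ R_0+\bar h\lambda(2R_0)^{1+\beta}\}.
$$
For all constant $h\le1$, the iterates lie in one compact box, on which $\nabla^2E_\lambda$ is bounded. Taylor's formula and (11) give (9) for $E_\lambda$ with $\mu=1/2$ when $h$ is small. The proof of Theorem 4.1(iv) uses only (9), the divergence of $\sum_kh_k$, and the fact that the objective is $C^1$, definable and bounded below. It therefore applies to $E_\lambda$. ∎
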